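# Inverse problems for the Ornstein–Uhlenbeck equation observed on a bounded set: iterated logarithms and resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of initial data, bounded in $H^{2\epsilon}_\mu$, for the Ornstein–Uhlenbeck equation with a stable drift in $\mathbb R^N$, $N\ge2$. The solution is observed on a bounded set of positive measure, so final state observability fails. We show that the best stability modulus lies between two functions of the form $\big((\log|\log\delta|)^\sigma/|\log\delta|\big)^\epsilon$, with $\sigma=1-1/N$ and $\sigma=1$. The optimal power depends on the arithmetic of the drift. It equals $1$ for diagonalizable drifts with rationally dependent eigenvalues, and $(2N-2)/(2N-1)$ for almost every drift with real spectrum, whatever the analyticity angle. For almost every drift with non-real spectrum we prove an upper bound involving the arguments of the eigenvalues. An example in $\mathbb R^4$ shows that this dependence cannot be removed.

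## 1. Introduction

Let $N\ge2$ and $\theta>0$. Let $B$ be a real $N\times N$ matrix with eigenvalues $-\lambda_1,\dots,-\lambda_N$, repeated according to multiplicity, where $\operatorname{Re}\lambda_j>0$. We consider
$$\partial_ty=Ay:=\Delta y+Bx\cdot\nabla y,\qquad y|_{t=0}=y_0. \tag{1}$$
The invariant measure $\mu$ is the centered Gaussian measure with covariance $2Q$, where $Q=\int_0^\infty e^{sB}e^{sB^\top}ds$. We write $\|\cdot\|$ for the norm of $L^2_\mu$. On this space $A$ generates an analytic semigroup, whose angle we denote by $\psi$.

**Inverse initial data problem.** Fix $\epsilon\in(0,1)$ and a set $\omega\subset\mathbb R^N$ of positive measure. The size of the measurement is $\mathcal O(y_0):=\|y\|_{L^2(0,\theta;L^2_\mu(\omega))}$. The best conditional stability estimate is given by the modulus
$$\mathfrak m(\delta):=\sup\{\|y_0\|:\ \|y_0\|_{H^{2\epsilon}_\mu}\le1,\ \mathcal O(y_0)\le\delta\}.$$
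For small $\delta$ we compare it with
$$\Phi_\sigma(\delta):=\left(\frac{(\log L)^\sigma}{L}\right)^\epsilon,\qquad L=\log\frac1\delta .$$

Ait Ben Hassi, Chorfi and Maniar [1] proved $\mathfrak m(\delta)\le CL^{-a}$ with exponents $a<2\psi\epsilon/\pi$. They combined logarithmic convexity with the observability inequality of [4], for sets $\omega$ spread over the whole space. Thick sets were treated in [7], again with an exponent depending on $\psi$; see also the survey [6].

Some geometric condition is needed for this method. The harmonic heat equation, which corresponds to $B=-I$, is not observable even from a half-space [10]. For that equation, arbitrary open sets give a spectral inequality with constant $e^{\frac12n\log n+Cn}$ [3], and sets of positive measure give weak observability estimates [2]. We know of no lower bounds for $\mathfrak m$ in the literature.

We ask how far the result of [1] can be improved, in the observation set and in the rate. Observability turns out to be unnecessary: $\mathfrak m\le C\Phi_1$ for every $B$ and every $\omega$ (Theorem 1). This rate is better than those of [1, 7]. Its proof is short, and for $B=-I$ it is close to the estimates of [2, 3]. Our main results concern bounded $\omega$.

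- For every $B$ we have $\mathfrak m\ge c\,\Phi_{1-1/N}$. Thus the exponent $\epsilon$ is optimal and the iterated logarithm is necessary (Theorem 3).
- If $B$ is diagonalizable with rationally dependent eigenvalues, or normal and non-symmetric, then $\mathfrak m\asymp\Phi_1$ (Theorem 4).
- If $B$ is symmetric and satisfies the weak Diophantine condition (D) of Section 3, then $\mathfrak m\asymp\Phi_{(2N-2)/(2N-1)}$. For almost every $B$ with real spectrum, this upper bound holds and its power cannot be lowered (Theorems 2, 5 and 6).
- For almost every $B$, the upper bound holds with a power $\sigma<1$ determined by $N$ and $\max_j|\arg\lambda_j|$ (Theorem 2). The dependence on this angle cannot be dropped (Proposition 2).

Several ideas come from elsewhere. The role of Diophantine approximation in estimates for polynomials on exponential curves was shown by Coman and Poletsky [8]; see also [13]. We need such estimates for bounded holomorphic functions, where the exponents differ. The use of $L^2$ estimates to extract a "root" of a holomorphic function goes back to Bombieri and Skoda, and we follow Demailly's form of it [9]. Canonical products are classical in the moment method [11], and counting arguments are a standard source of instability [14]. An arithmetic effect for the anisotropic oscillator was found by Prouff [17] in the different setting of Schrödinger observability.

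Section 2 collects the tools. Sections 3 and 4 contain the upper and the lower bounds, and Section 5 applies them to two families of drifts.

## 2. Preliminaries

The positive constants $c,C$ may depend on $B,\omega,\theta,\epsilon$, and $L$ is always large. The product $u\cdot v=\sum u_jv_j$ is bilinear. Data are complex-valued; restricting to real data changes $\mathfrak m$ by a bounded factor.

**Hermite decomposition.** We refer to [12]. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, let $\Pi_n$ be the orthogonal projection onto it, and set $\mathcal H_n=\mathcal P_n\ominus\mathcal P_{n-1}$. Since $H^{2\epsilon}_\mu=[L^2_\mu,H^2_\mu]_\epsilon$ (see [1]), we may use on this space the norm
$$\Big\|\sum h_n\Big\|_\epsilon^2=\sum(1+n)^{2\epsilon}\|h_n\|^2,\qquad h_n\in\mathcal H_n .$$
The operator $A$ preserves $\mathcal H_n$. On this space $\|Ah\|\le Cn\|h\|$ and $\operatorname{Re}\langle Ah,h\rangle=-\|\nabla h\|^2\le-cn\|h\|^2$. Hence, for $h\in\mathcal H_n$,
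$$\|e^{tA}h\|\le e^{Cn|t|}\|h\|\quad(t\in\mathbb C),\qquad \|e^{tA}h\|\le e^{-cnt}\|h\|\quad(t\ge0). \tag{2}$$
Hypercontractivity gives $\|h\|_{L^4_\mu}\le C3^{n/2}\|h\|$ on $\mathcal H_n$. Mehler's formula gives, for every $\eta>0$,
$$|h(x)|\le C_\eta e^{\eta n+C_\eta|x|^2}\|h\|,\qquad h\in\mathcal P_n,\ x\in\mathbb C^N. \tag{3}$$

**Eigenfunctions.** If $B$ is diagonalizable, choose a basis with $B^\top v_j=-\lambda_jv_j$ and set
$$\zeta_j=v_j\cdot x,\qquad g_{ij}=v_i\cdot Qv_j=\frac{v_i\cdot v_j}{\lambda_i+\lambda_j},\qquad q_j(\xi)=\xi_j(g\xi)_j .$$
Define $H_\alpha\in\mathcal H_{|\alpha|}$ by
$$e^{\xi\cdot\zeta-g\xi\cdot\xi}=\sum_{\alpha\in\mathbb N^N}H_\alpha\frac{\xi^\alpha}{\sqrt{\alpha!}}. \tag{4}$$
Write $\partial=\partial_\zeta$ and $\mathcal N_j=\zeta_j\partial_j-2q_j(\partial)$. Then $A=-\sum\lambda_j\mathcal N_j$ and $\mathcal N_jH_\alpha=\alpha_jH_\alpha$. In particular $AH_\alpha=-(\lambda\cdot\alpha)H_\alpha$, and
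$$2\,\partial^\beta q_j(\partial)H_\alpha(0)=(\beta_j-\alpha_j)\,\partial^\beta H_\alpha(0). \tag{5}$$
Formula (4) defines polynomials satisfying (5) for any complex symmetric matrix $g$. A change of basis acts on $n$-th tensor powers with norm at most $e^{Cn}$, so
$$e^{-Cn}\max|c_\alpha|\le\Big\|\sum_{|\alpha|=n}c_\alpha H_\alpha\Big\|\le e^{Cn}\max|c_\alpha|. \tag{6}$$

**Holomorphic functions.** We use three known facts.

**(F1)** [5, 19] Let $\Omega\subset\mathbb C^m$ be a domain, let $E\subset\Omega\cap\mathbb R^m$ have positive measure, and let $F\subset\Omega$ be compact. There are $C,\tau>0$ such that $\sup_F|f|\le C\|f\|_{L^2(E)}^\tau$ for all holomorphic $f$ with $|f|\le1$ on $\Omega$.

**(F2)** [5] Let $f$ be holomorphic with $|f|\le e^\Lambda$ in $\{|p|<2R\}\subset\mathbb C^m$, and let $|f(p_0)|\ge e^{-\Lambda}$ for some $|p_0|\le R$. Then $\{p\in\mathbb R^m:|p|\le R,\ |f(p)|<e^{-s\Lambda}\}$ has measure at most $Ce^{-cs}$, with constants depending only on $m$ and $R$.

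**(F3)** (Ohsawa–Takegoshi [16, 9]) Let $\varphi$ be plurisubharmonic in a polydisc $\Omega$, with $\varphi(z_0)>-\infty$. There is a holomorphic $f$ such that $f(z_0)=e^{\varphi(z_0)}$ and $\int_\Omega|f|^2e^{-2\varphi}\le C_\Omega$.

All our bounds for $\mathfrak m$ pass through the following lemma.

**Lemma 1.** *Let $0\le\sigma\le1$ and $n_\sigma=L/(\log L)^\sigma$.*

*(i) Suppose that $\|y_0\|\le1$ and $\mathcal O(y_0)\le e^{-L}$ imply $\|\Pi_ny_0\|\le Ce^{Cn-cn_\sigma}$ for all $n\le L$. Then $\mathfrak m\le C\Phi_\sigma$.*

*(ii) Let $\sigma>0$. Suppose that for each $L$ in an increasing unbounded sequence with bounded ratios there is $y_0$ with*
$$\mathcal O(y_0)\le e^{-cL},\qquad\|y_0\|\ge e^{-Cn_\sigma},\qquad\|y_0-\Pi_ny_0\|\le e^{Cn_\sigma-n}\quad(n\ge0).$$
*Then $\mathfrak m\ge c\,\Phi_\sigma$. The last two conditions hold for polynomials of norm one and degree at most $Cn_\sigma$.*

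*Proof.* For (i), use $\|y_0\|\le\|\Pi_ny_0\|+(1+n)^{-\epsilon}\|y_0\|_\epsilon$ with $n$ a small multiple of $n_\sigma$.

For (ii), take $n$ a large multiple of $n_\sigma$. Then $\|y_0-\Pi_ny_0\|_\epsilon\le\|y_0\|$, so $\|y_0\|_\epsilon\le Cn_\sigma^\epsilon\|y_0\|$. Since $n_\sigma=o(L)$, the datum $y_0/\|y_0\|_\epsilon$ gives $\mathfrak m(e^{-cL/2})\ge cn_\sigma^{-\epsilon}$. We conclude by the monotonicity of $\mathfrak m$. ∎

## 3. Logarithmic stability without observability

In this section $\omega$ is any set of positive measure, $\|y_0\|\le1$ and $\mathcal O(y_0)\le e^{-L}$. Let $\|\cdot\|_X$ be the supremum norm on the unit polydisc in the variable $x$.

By (2) and (3), $y$ is holomorphic in $\{|\operatorname{Im}t|<c\operatorname{Re}t\}\times\mathbb C^N$, with local bounds independent of $y_0$. Apply (F1) with $E=(\theta/2,\theta)\times\omega'$, where $\omega'\subset\omega$ is bounded and has positive measure. For each fixed $t_0>0$ we obtain
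$$\|y(t)\|_X\le e^{-cL},\qquad t_0\le t\le t_0+1. \tag{7}$$

### 3.1. Arbitrary drift

**Theorem 1.** *For every $B$ and every $\omega$ of positive measure, $\mathfrak m\le C\Phi_1$.*

*Proof.* Fix $t_0$ so large that the component of $v=y(t_0)$ in $\mathcal H_n$ has norm at most $e^{-2n}$. Then $|v(x)|\le Ce^{C|x|^2}$ on $\mathbb C^N$ and $\|v\|_{L^4_\mu}\le C$. The three circles theorem for the polydiscs of radii $1,R,2R$ gives
$$\sup_{|x_j|\le R}|v|\le\exp\Big(-\frac{cL}{\log2R}+CR^2\Big).$$
Take $R^2$ to be a small multiple of $L/\log L$. Outside this polydisc, use Hölder's inequality and the Gaussian tail of $\mu$. This yields $\|v\|\le e^{-cL/\log L}$. Since $\|\Pi_ny_0\|\le e^{Cn}\|v\|$ by (2), Lemma 1 applies. ∎

### 3.2. Non-resonant drift

We introduce two conditions.

**(D)** $|k\cdot\lambda|\ge e^{-C|k|}$ for all $k\in\mathbb Z^N\setminus\{0\}$.

**(G)** All principal minors of $g$ are nonzero.

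Condition (D) makes the eigenvalues simple, so $g$ is defined. Considering the support of $\xi$ shows that (G) holds exactly when $q_1,\dots,q_N$ have no common zero $\xi\ne0$. We set
$$\vartheta=\max_j|\arg\lambda_j|,\qquad\phi_*=\frac{\pi}{\pi-2\vartheta},\qquad\gamma_r=r+(r-1)\phi_*,\qquad\sigma_r=1-\frac1{\gamma_r}.$$
Thus $\phi_*$ is the exponent $\pi/(2\psi)$ of [1], with $\psi$ replaced by $\pi/2-\vartheta$.

Under (D), for fixed $b$ and all $d\ge1$,
$$\sum_{0<|k|\le bd}\log\Big(1+\frac d{|k\cdot\lambda|}\Big)\le C_b\,d^N. \tag{8}$$
Indeed, on a line parallel to the first axis the numbers $k\cdot\lambda$ form an arithmetic progression. The one nearest to zero contributes at most $C_bd$. The others contribute at most $2\sum_{j\le2bd}\log(1+Cd/j)\le C_bd$.

We write $e^{-t\lambda}=(e^{-t\lambda_1},\dots,e^{-t\lambda_N})$.

**Lemma 2.** *Assume (D). Let $f=\sum f_\alpha z^\alpha$ satisfy $|f_\alpha|\le e^{-|\alpha|}$ and $|f(e^{-t\lambda})|\le e^{-K}$ for $0\le t\le1$, with $K$ large. Then $\sum|f_\alpha|\le\exp(-cK^{1/\gamma_N})$.*

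*Proof.* The function $F(t)=f(e^{-t\lambda})$ is bounded in the sector $|\arg t|\le\pi/2-\vartheta$. The map $t\mapsto(t^{2\phi_*}-1)^{1/2}$ sends this sector, slit along $[0,1]$, onto the right half-plane. The slit corresponds to $[-i,i]$. For large $T$, the two-constants theorem therefore gives
$$|F(t)|\le C\exp(-cKT^{-\phi_*}),\qquad|t-T|\le\tfrac12T\cos\vartheta. \tag{9}$$

Let $d$ be large and $|\alpha_0|\le d$. Fix $b\ge1$ such that $\operatorname{Re}\lambda\cdot(\alpha-\alpha_0)\ge c|\alpha|$ for $|\alpha|>bd$, and put
$$P(w)=\prod_{|\alpha|\le bd,\ \alpha\ne\alpha_0}\frac{w-\lambda\cdot\alpha}{d}.$$
This polynomial has degree at most $Cd^N$. By (8), $|P(\lambda\cdot\alpha_0)|\ge e^{-Cd^N}$. For $|\alpha|>bd$ we have $|P(\lambda\cdot\alpha)|\le\exp(Cd^{N-1}|\alpha|)$. Now
$$f_{\alpha_0}=\frac{e^{T\lambda\cdot\alpha_0}}{P(\lambda\cdot\alpha_0)}\Big(P(-\partial_t)F(T)-\sum_{|\alpha|>bd}f_\alpha P(\lambda\cdot\alpha)e^{-T\lambda\cdot\alpha}\Big).$$
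Take $T=C_1d^{N-1}$ with $C_1$ large. The sum then contributes at most $Ce^{-d}$. For $j\le\deg P$, Cauchy's estimate bounds $|F^{(j)}(T)|$ by $(Cd)^j$ times the right side of (9). Hence
$$|f_{\alpha_0}|\le\exp\big(Cd^N-cKd^{-(N-1)\phi_*}\big)+Ce^{-d}.$$
If $d$ is a small multiple of $K^{1/\gamma_N}$, this is at most $Ce^{-d}$. Sum over $|\alpha_0|\le d$, and use $|f_\alpha|\le e^{-|\alpha|}$ for the other indices. ∎

**Lemma 3.** *Under (G), $\|H_\alpha\|_X\ge ce^{-C|\alpha|}$.*

*Proof.* Put $n=|\alpha|$ and $D_k=\max_{|\beta|=k}|\partial^\beta H_\alpha(0)|$. By the Nullstellensatz, all monomials of some degree $k_0$ belong to the ideal $(q_1,\dots,q_N)$. So each monomial of degree $k\ge k_0$ is a combination of the forms $\xi^\beta q_j$, $|\beta|=k-2$, with coefficients of $\ell^1$-norm at most $C$.

By (5), $D_k\le CnD_{k-2}$ for $k_0\le k\le n$. Therefore
$$\sqrt{\alpha!}=\partial^\alpha H_\alpha(0)\le D_n\le C(Cn)^{n/2}\|H_\alpha\|_X .$$
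It remains to use $\alpha!\ge(n/eN)^n$. ∎

**Theorem 2.** *If $B$ satisfies (D) and (G), and $\omega$ has positive measure, then $\mathfrak m\le C\Phi_{\sigma_N}$.*

**Remark 1.** For a real simple spectrum, we may take the $v_j$ real. Then $g$ is positive definite, (G) holds, and $\sigma_N=(2N-2)/(2N-1)$.

Both conditions hold for almost every $B$. For (D) this follows from the Borel–Cantelli lemma. For (G), put $u=\sum\xi_jv_j$, so that $Qu\cdot(B^\top)^ku=\sum_j(-\lambda_j)^kq_j(\xi)$. When the spectrum is simple, (G) fails exactly where the resultant of these $N$ forms in $u$ ($0\le k<N$) vanishes. The resultant is a rational function of $B$, and it is nonzero when the spectrum is real and simple.

*Proof of Theorem 2.* Write $y_0=\sum c_\alpha H_\alpha$. By (3) and (6), we can fix $t_0$ such that $a_\alpha=c_\alpha e^{-t_0\lambda\cdot\alpha}$ satisfies $|a_\alpha|\,\|H_\alpha\|_X\le Ce^{-4|\alpha|}$. Define
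$$U(z)=\sum_{|\alpha|\le L}a_\alpha z^\alpha H_\alpha,\qquad z\in\Omega=\{|z_j|<e^3\}.$$
For a suitable $C_0$, the function $\varphi=\log(\|U\|_X/C_0)$ is plurisubharmonic and negative in $\Omega$. We may assume $U\not\equiv0$.

We first show that $\varphi$ is very negative in a tube. By (7), $\|U(e^{-t\lambda})\|_X\le e^{-cL}$ for $0\le t\le1$. By Bernstein's inequality, $\mathcal N_j$ has $X$-norm at most $CL^2$ on polynomials of degree at most $L$. Moreover,
$$U(e^{s_1}z_1,\dots,e^{s_N}z_N)=e^{\sum s_j\mathcal N_j}U(z).$$
It follows that $\varphi\le-cL$ on the polydisc of radius $cL^{-2}$ around each point $e^{-t\lambda}$, $0\le t\le1$.

Let $z_0$ maximize $\varphi$ on the closed unit polydisc. Apply (F3) to $\tau\varphi$, where $\tau=C_1(\log L)/L$. Since $\varphi\le0$, the resulting function $f$ satisfies $|f_\alpha|\le Ce^{-|\alpha|}$. The mean value inequality in the tube gives
$$|f(e^{-t\lambda})|\le CL^{2N}e^{-c\tau L}\le L^{-1},\qquad0\le t\le1,$$
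if $C_1$ is large. Lemma 2 with $K=\log L$ now yields
$$e^{\tau\varphi(z_0)}=f(z_0)\le\exp\big(-c(\log L)^{1/\gamma_N}\big),$$
that is, $\varphi(z_0)\le-cn_{\sigma_N}$.

By Cauchy's formula, $|a_\alpha|\,\|H_\alpha\|_X\le Ce^{-cn_{\sigma_N}}$ for $|\alpha|\le L$. Lemma 3 and (6) turn this into the hypothesis of Lemma 1(i). ∎

## 4. Lower bounds

Throughout this section $\omega$ is bounded.

### 4.1. Arbitrary drift

**Lemma 4.** *Fix $\Theta>0$ and real linear coordinates on $\mathbb R^N$. Let $y_0\in\mathcal P_n$, $n\ge1$, and $K\ge2\ell$. Suppose that $\partial_t^k\partial^\beta y(0,0)=0$ whenever $k<K$, $|\beta|<\ell$ and $\beta_1\le1$. Then*
$$|y(t,x)|\le e^{Cn}\big(e^{-K/2}+n^{-\ell/2}\big)\|y_0\|,\qquad0\le t\le\Theta,\ x\in\omega .$$

*Proof.* Solve (1) for $\partial_1^2y$. Induction on $\beta_1$ shows that $\partial_t^k\partial^\beta y(0,0)=0$ whenever $|\beta|<\ell$ and $k+\beta_1<K$.

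By (2) and (3), $|y(t,sx)|\le e^{Cn}\|y_0\|$ for complex $|t|\le e\Theta$, $|s|\le2\sqrt n$ and $x\in\omega$. At $s=1$ and $0\le t\le\Theta$, the Taylor term of degree $(k,j)$ in $(t,s)$ is thus at most $e^{Cn-k}(2\sqrt n)^{-j}\|y_0\|$. Only terms with $k>K/2$ or $j\ge\ell$ occur. ∎

**Theorem 3.** *For every $B$ and every bounded $\omega$, $\mathfrak m\ge c\,\Phi_{1-1/N}$.*

*Proof.* Take $K=\lceil n(\log n)^{1-1/N}\rceil$ and $\ell=\lfloor c_1n(\log n)^{-1/N}\rfloor$. Lemma 4 imposes at most $2K\ell^{N-1}$ linear conditions. For small $c_1$ this is less than $\dim\mathcal P_n$. Hence some $y_0\in\mathcal P_n$ of norm one has $\mathcal O(y_0)\le e^{-cK}$. Apply Lemma 1 with $L=K$. ∎

### 4.2. Resonant drift

**Theorem 4.** *Let $\omega$ be bounded. Then $\mathfrak m\asymp\Phi_1$ in each of the following cases.*

*(a) $B$ is diagonalizable and $k\cdot\lambda=0$ for some $k\in\mathbb Z^N\setminus\{0\}$.*

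*(b) $B^\top$ has an eigenvector with $v\cdot v=0$. This holds if $B$ is normal and non-symmetric.*

*Proof.* By Theorem 1 and Lemmas 1 and 4, it suffices to find for each $\ell$ a polynomial eigenfunction of $A$ of degree at most $C\ell$ which vanishes to order $\ell$ at the origin. In case (b), take $(v\cdot x)^\ell$.

In case (a), write $k=k_+-k_-$ with $k_\pm\in\mathbb N^N$, and put $\alpha(i)=ik_++(m-i)k_-$ for $0\le i\le m$. The functions $H_{\alpha(i)}$ have the same eigenvalue. We claim that the matrix
$$\big(\partial^\beta H_{\alpha(i)}(0)\big)_{|\beta|<\ell,\ 0\le i\le m}$$
has rank at most $C_N\ell$, for an integer $C_N$ depending only on $N$. Taking $m=C_N\ell$ then finishes the proof.

For $g=I$ we have $q_j=\xi_j^2$, so all forms of degree $N+1$ belong to $(q_1,\dots,q_N)$. This remains true for $g$ near $I$. For such $g$, since $\alpha(i)$ is affine in $i$, relation (5) shows by induction that every row is a combination of the vectors
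$$\big(i^p\,\partial^\beta H_{\alpha(i)}(0)\big)_i,\qquad p<\ell,\quad|\beta|\le N.$$
This proves the claim near $I$. The minors are polynomials in $g$, so it holds for all $g$. ∎

### 4.3. Orthogonal eigenvectors

The next lemma is a converse to Lemma 2.

**Lemma 5.** *Assume (D). Let $2\le r\le N$, and suppose that both $\vartheta$ and $-\vartheta$ occur among $\arg\lambda_1,\dots,\arg\lambda_r$. Fix $\Theta>0$. For every large integer $d$ there is $(f_\alpha)_{\alpha\in\mathbb N^r}$ such that $\max|f_\alpha|=1$, the maximum is attained at some $|\alpha|\le Cd$, and*
$$\Big|\sum f_\alpha e^{-t\lambda\cdot\alpha}\Big|\le\exp(-cd^{\gamma_r}),\qquad0<t\le\Theta .$$

*Proof.* Put $M=d^r$ and $\kappa=\pi/(2\pi-2\vartheta)<1$. Note that $1/(1-\kappa)=1+\phi_*$.

*Choice of frequencies.* Call *targets* the points $(k/M)^{1/\kappa}e^{\pm i\vartheta}$, $k\ge1$, together with $M$ copies of $0$. If $\vartheta=0$, the two rays coincide and are both counted. A disc of radius $s\ge1$ contains at most $CMs^\kappa$ targets. Hence
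$$\sum_{u\text{ target}}\frac1{1+|z-u|}\le CM,\qquad z\in\mathbb C. \tag{10}$$

Choose $j_\pm\le r$ with $\arg\lambda_{j_\pm}=\pm\vartheta$, taking $j_+=j_-$ if $\vartheta=0$. To each target $u$ in turn, lying on the ray of $\lambda_j$ with $j=j_\pm$, assign an unused index
$$\alpha\in\lfloor d|u|/|\lambda_j|\rfloor e_j+\{1,\dots,bd\}^r .$$
There are $b^rM$ candidates, and at most $CMb^\kappa$ of them have been used. So the choice is possible for a fixed large integer $b$.

Call $w=\lambda\cdot\alpha/d$ the *node* of $u$. The nodes are distinct, have positive real part, and satisfy $|w-u|\le C$. Two nodes at distance less than $1$ have indices differing by at most $Cd$. This is clear when they use the same $j$, and otherwise both nodes are $O(1)$.

*A canonical product.* Put
$$V(z)=\sum_\pm\int_0^\infty\log\Big|1-\frac z{\rho e^{\pm i\vartheta}}\Big|\,d(\rho^\kappa).$$
We use the classical formula [15, Chapter I]
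$$\int_0^\infty\log|1-e^{i\chi}/\rho|\,d(\rho^\kappa)=\frac{\pi\cos\kappa(\pi-\chi)}{\sin\pi\kappa},\qquad0\le\chi\le2\pi.$$
By the choice of $\kappa$, it gives $V=0$ for $|\arg z|\le\vartheta$. Elsewhere $V(z)$ is a positive constant times $|z|^\kappa\cos\kappa(\pi-|\arg z|)$. Thus $V\ge0$, and $V(z)\ge c|z|^\kappa$ in the left half-plane.

Let $z$ be a node, or a point at distance at least $1$ from all nodes. We claim that
$$\sum_{w\ne z}\log|1-z/w|\ge MV(z)+(M-C)\log(1+|z|)-CM. \tag{11}$$
Set $F(u)=\log\frac{1+|z-u|}{1+|u|}$. Then
$$\log|1-z/w|\ge F(w)-\log(1+|z-w|^{-1}).$$
The last terms sum to at most $CM$, by (8) in dimension $r$ for $|z-w|<1$ and by (10) for the rest. If $z$ is a node, we may add the missing term $F(z)\le0$. Replacing each node by its target costs at most $CM$, again by (10). The targets at $0$ contribute $M\log(1+|z|)$.

On each ray, the sum of $F$ over the targets differs from $M\int F\,d(\rho^\kappa)$ by at most the total variation of $F$. This variation is at most $C\log(2+|z|)$. Indeed, each of the two logarithms in $F$ has at most two intervals of monotonicity, and $|\partial_\rho F|\le C|z|/\rho^2$ for $\rho\ge2|z|$. Finally, $F(u)\ge\log|1-z/u|-\log(1+1/|u|)$, and the last term is integrable against $d(\rho^\kappa)$. This proves (11).

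*The exponential sum.* Let $P(z)=\prod_w(1-z/w)$. There are arbitrarily large circles centered at $0$ that stay at distance at least $1$ from the nodes. By (11) and the residue theorem, for $s\ge1$ and $t>0$,
$$1+\sum_w\frac{e^{-dtw}}{wP'(w)}=\frac1{2\pi i}\int_{-s+i\infty}^{-s-i\infty}\frac{e^{-dtz}}{zP(z)}\,dz .$$
By (11), the coefficients on the left have modulus at most $1$ once $|w|\ge C$. So the largest coefficient has modulus at least $1$ and occurs at an index $|\alpha|\le Cd$.

Again by (11), the right side is at most $\exp(\Theta ds-cMs^\kappa+CM)$. Choose $s^{1-\kappa}$ to be a small multiple of $M/d$. Then $s\to\infty$ and $ds\asymp d^{\gamma_r}$, so the bound becomes $\exp(-cd^{\gamma_r})$. Divide by the largest coefficient. ∎

**Theorem 5.** *Let $\omega$ be bounded and assume (D). Suppose that $v_i\cdot v_j=\delta_{ij}$ for $i,j\le r$, where $r\ge2$, and that both $\pm\vartheta$ occur among $\arg\lambda_1,\dots,\arg\lambda_r$. Then $\mathfrak m\ge c\,\Phi_{\sigma_r}$. In particular, for symmetric $B$ satisfying (D),*
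$$\mathfrak m\asymp\Phi_{(2N-2)/(2N-1)}.$$

*Proof.* For $\alpha\in\mathbb N^r$, formula (4) gives $e^{-C|\alpha|}\le|H_{2\alpha}(0)|\le e^{C|\alpha|}$ and
$$E_\alpha:=\frac{H_{2\alpha}}{H_{2\alpha}(0)}=\sum_{\beta\le\alpha}\frac{\alpha!}{(\alpha-\beta)!\,(2\beta)!}\prod_{j\le r}(-2\lambda_j\zeta_j^2)^{\beta_j}.$$
Fix a large $t_0$. For a large integer $\ell$, apply Lemma 5 with $\Theta=t_0+2\theta$ and $d=\lceil C_1(\log\ell)^{1/\gamma_r}\rceil$. Here $C_1$ is chosen so that the bound in the lemma is at most $\ell^{-1/2}$. Define
$$f(z)=\sum f_\alpha e^{-t_0\lambda\cdot\alpha}z^\alpha,\qquad G=f^\ell=\sum G_\alpha z^\alpha,\qquad y_0=\sum G_\alpha E_\alpha .$$

The function $f$ is bounded by $C$ on a polydisc of radius $e^{ct_0}$, with $c$ independent of $t_0$. Hence $|G_\alpha|\le C^\ell e^{-ct_0|\alpha|}$, and (6) gives $\|y_0-\Pi_ny_0\|\le C^\ell e^{-n}$.

The maximum of $|f|$ on the unit torus is at least $e^{-Cd}$, so $\sum|G_\alpha|\ge e^{-Cd\ell}$. In view of the decay of $G_\alpha$, some index with $|\alpha|\le Cd\ell$ has $|G_\alpha|\ge e^{-Cd\ell}$. By (6), $\|y_0\|\ge e^{-Cd\ell}$.

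With $z=e^{-2t\lambda}$, the solution is
$$y(t,x)=\sum_\beta\frac{\partial_z^\beta G(z)}{(2\beta)!}\prod_{j\le r}(-2\lambda_j\zeta_j^2z_j)^{\beta_j}.$$
For $0\le t\le\theta$, we have $|f|\le C\ell^{-1/2}$ on the polydisc of radius $\ell^{-1/2}$ around $z$. Cauchy's estimates give $|y|\le e^{C\sqrt\ell}(C\ell^{-1/2})^\ell$ on $(0,\theta)\times\omega$.

Lemma 1 now applies with $L=\ell\log\ell$, because $d\ell\asymp n_{\sigma_r}$. For symmetric $B$, take $r=N$ and use Theorem 2. ∎

### 4.4. Almost every drift with real spectrum

Without orthogonality, the solution is no longer expressed through a single function $G$. We replace the power $f^\ell$ by an extremal determinant.

**Theorem 6.** *For almost every $B$ with real spectrum, every bounded $\omega$ and every $0<\sigma<(2N-2)/(2N-1)$,*
$$c_\sigma\Phi_\sigma\le\mathfrak m\le C\,\Phi_{(2N-2)/(2N-1)}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound we may assume that the spectrum is simple. Take the $v_j$ real, normalized by $g_{jj}=1/2$, and put
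$$\nu=\lambda/\lambda_1,\qquad p=(\nu_2,\dots,\nu_N,(g_{ij})_{i<j}).$$
The eigenvalues and the angles between the $v_j$ vary independently, so $B\mapsto p$ is locally a submersion. It suffices to treat almost every real $p$ with $|p|\le R$, for each integer $R\ge1$. We let $p$ range over the complex ball $|p|<2R$.

Fix an integer $b\ge1$. In Steps 1–3 the constants depend only on $N,R,b$. Let $\ell$ be a large power of $2$, and set
$$d=\big\lfloor(b^{-1}\log\ell)^{1/(2N-1)}\big\rfloor,\qquad n=2^{N+1}Nd\ell,\qquad m=d^{2N-1}\ell,\qquad K=bm .$$
Consider the matrix with entries $s_\alpha^k\,h_{\beta\alpha}$, where
$$s_\alpha=\frac{4\,\nu\cdot\alpha}m,\qquad h_{\beta\alpha}=\frac{\partial^\beta H_\alpha(0)}{\sqrt{\beta!}}=\binom\alpha\beta^{1/2}H_{\alpha-\beta}(0).$$
Its rows are indexed by $k<K$ and $\beta\in\{0,1\}\times\{0,\dots,2\ell-1\}^{N-1}$. There are $JK$ rows, where $J=2^N\ell^{N-1}$. Its columns are indexed by $\alpha=(\alpha_1,\alpha')$ with $\alpha_1\le m$ and $|\alpha'|\le n$. For a set $S$ of $JK$ columns, let $D_S(p)$ be the corresponding minor.

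*Step 1: an upper bound for all minors.* Apply Cauchy's estimate to (4) at $\zeta=0$, with $|\xi_1|=\sqrt{\alpha_1}$ and $|\xi_j|=n/\sqrt m$ for $j\ge2$. There $|g\xi\cdot\xi|\le\alpha_1/2+Cn$. Stirling's formula gives $|H_\alpha(0)|\le e^{Cn}(m/n)^{n/2}$, and hence $|h_{\beta\alpha}|\le d^{Cn}$.

Row operations allow us to replace $s^k$ by any monic polynomial of degree $k$. If the $s_\alpha$ lie in a real interval of length $4(1+x)$, its monic Chebyshev polynomials are bounded there by $2(1+x)^k$. In that case
$$|D_S|\le d^{CnJK}(1+x)^{JK^2}.$$
For complex $p$, keep $h_{\beta\alpha}$ fixed and replace $s_\alpha$ by $\operatorname{Re}s_\alpha+z\operatorname{Im}s_\alpha$. The minor becomes a polynomial in $z$. For real $z$ it obeys the last bound with $x=C(1+|z|)n/m$. The Poisson inequality at $z=i$ gives
$$\log|D_S(p)|\le CnJK\log d+CJK^2\frac nm\log\frac mn\le CnJK\log d. \tag{12}$$

*Step 2: one large minor.* Choose distinct primes $d_2,\dots,d_N\in[d,2^Nd]$, with product $P$. Let $p_0$ be the parameter with $\nu_j=1/d_j$ and $g=I/2$. At $p_0$ the matrix splits according to the parity $e\in\{0,1\}^N$ of $\alpha$ and $\beta$. Fix $e$, and write $\alpha=2a+e$ and $\beta=2\tilde\beta+e$. By (4),
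$$h_{\beta\alpha}=(-1)^{|a|-|\tilde\beta|}\frac{w_a}{w_{\tilde\beta}}\binom a{\tilde\beta},\qquad w_a=\frac{\sqrt{(2a+e)!}}{2^{|a|}a!}\in[m^{-C},m^C].$$

Let $i$ be an integer with $N\ell\le i/P\le m/2-1$. By the Chinese remainder theorem, there are $0\le r_j<d_j$ such that $\nu\cdot a=i/P$ has $\ell^{N-1}$ admissible solutions with
$$a_j\in r_j+d_j\{0,\dots,\ell-1\},\qquad j\ge2.$$
On these solutions, $\big(\binom a{\tilde\beta}\big)$ is a tensor product of invertible integer matrices. So the corresponding block of $(h_{\beta\alpha})$ has determinant of modulus at least $m^{-CJ}$.

Select $K$ values of $i$. Up to sign, the resulting minor in the class $e$ is the product of their block determinants and $W^{\ell^{N-1}}$, where $W$ is the Vandermonde determinant of the selected values of $s_\alpha$.

The available values form $M\asymp mP$ equally spaced points, with step $\eta$ satisfying $\eta M\ge4(1-C\ell/m)$. The monic orthogonal polynomials on these points have squared norms [18, §2.8]
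$$\eta^{2k}\binom{2k}k^{-2}\frac M{2k+1}\prod_{j=1}^k(M^2-j^2)\ge\exp\big(-CK(\ell/m+P^{-2})\big)\ge e^{-Cn},\qquad k<K.$$
By the Cauchy–Binet formula, their product equals the sum of $W^2$ over all selections. There are at most $M^K$ selections, so one of them has $|W|\ge e^{-CnK}$. Combining the parity classes gives a set $S$ with $|D_S(p_0)|\ge e^{-CnJK}$.

Now use (12) and (F2) with $s=C\log\log\ell$. The exceptional measures are summable over the powers of $2$. Hence, for almost every real $p$ with $|p|\le R$ and all large $\ell$,
$$\max_S|D_S(p)|\ge\exp(-CnJK\log^2d). \tag{13}$$

*Step 3: a maximal minor omits a column of low degree.* Let $p$ come from a matrix $B$ and satisfy (13). Put $\tilde n=n\log^3d$, and call a column *low* if $\alpha_1\le\tilde n$.

All $s_\alpha$ lie in $[0,4+Cn/m]$. Replace the powers $s^k$ by the monic Chebyshev polynomials of this interval. They are bounded by $e^{Cn}$ on it, and by $\exp(Cn+CK\sqrt{|s|})$ in the complex plane. Low columns have $s_\alpha\le C\tilde n/m$. At those points, the Taylor polynomials at $0$ of degree less than $q=\lceil C_2\sqrt{K\tilde n}\,\rceil$ approximate the Chebyshev polynomials within $e^{-q}$, if $C_2$ is large.

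Thus every low column lies within $d^{Cn}e^{-q}$ of a fixed subspace of dimension at most $Jq$. There are at least $cn^{N-1}\tilde n$ low columns. This exceeds $2Jq$, because $Jq\le Cn^{N-1}\sqrt{n\tilde n}$. If $S$ contains all of them, multilinearity gives
$$|D_S(p)|\le d^{CnJK}e^{-Jq^2}\le\exp(-cnJK\log^3d).$$
By (13), a maximizing set $S$ omits some low column $\alpha_0$.

*Step 4: the initial datum.* By Cramer's rule and maximality, the kernel of the matrix contains a vector with $c_{\alpha_0}=1$ and $|c_\alpha|\le1$ for all $\alpha$. Put
$$u_0=\sum c_\alpha H_\alpha\in\mathcal P_{2m},\qquad y_0=e^{t_0A}u_0,$$
with $t_0$ large, depending only on $B$. By (6),
$$\|y_0\|\ge e^{-C\tilde n},\qquad\|y_0-\Pi_ky_0\|\le Ce^{-k}\quad(k\ge0).$$
Apply Lemma 4 to $u_0$, in the coordinates $\zeta$ and with $\Theta=t_0+\theta$. Since $K\le\ell\log\ell$, we get $\mathcal O(y_0)\le e^{C_3m-K/2}$, with $C_3$ independent of $b$.

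After discarding countably many null sets, every $b$ is available. For $b\ge4C_3$ we obtain $\mathcal O(y_0)\le e^{-K/4}$. Finally, $K\asymp\ell\log\ell$ and $\tilde n\le K/(\log K)^\sigma$ for large $\ell$. Lemma 1 with $L=K$ completes the proof. ∎

## 5. Application to two families of drifts

Let $\omega$ be bounded and of positive measure. We first consider
$$B=\begin{pmatrix}-1&b\\0&-\nu\end{pmatrix},\qquad b\in\mathbb R,\quad\nu>0,\quad\nu\ne1 .$$
The formula for the analyticity angle recalled in [1] gives $\cot\psi=|b|/(1+\nu)$. So every angle occurs for each $\nu$.

**Proposition 1.** *If $\nu$ is rational, then $\mathfrak m\asymp\Phi_1$. If $\nu$ is algebraic and irrational, then $\mathfrak m\le C\Phi_{2/3}$, and $\mathfrak m\asymp\Phi_{2/3}$ when $b=0$. For almost every $(b,\nu)$, the upper bound holds with the power $2/3$ and with no smaller power.*

*Proof.* Apply Theorems 2, 4 and 5. Algebraic irrationals satisfy (D) by Liouville's inequality. For the last statement, $(b,\nu)$ are local coordinates for the parameter $p$ in the proof of Theorem 6. ∎

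The second family shows that the arguments of the eigenvalues do affect the rate.

**Proposition 2.** *Let $a>0$, and consider in $\mathbb R^4$*
$$B=B_0\oplus\sqrt2\,B_0,\qquad B_0=\begin{pmatrix}-1&2a\\-a/2&-1\end{pmatrix}.$$
*Then $\vartheta=\arctan a$ and*
$$c\,\Phi_{1-1/(2+\phi_*)}\le\mathfrak m\le C\,\Phi_{1-1/(4+3\phi_*)}.$$

*Proof.* The $\lambda_j$ are $1\pm ia$ and $\sqrt2(1\pm ia)$. For $k\ne0$, the numbers $\operatorname{Re}k\cdot\lambda$ and $a^{-1}\operatorname{Im}k\cdot\lambda$ belong to $\mathbb Z[\sqrt2]$ and are not both zero. Hence $|k\cdot\lambda|\ge c/|k|$, and (D) holds.

The eigenvectors $v=(1,\pm2i)$ of $B_0^\top$ satisfy $v\cdot v=-3$. So $g$ consists of two invertible blocks with nonzero diagonal entries, and (G) holds. Theorem 2 gives the upper bound. For the lower bound, use Theorem 5 with $r=2$, taking one eigenvector from each block, with eigenvalues of opposite arguments. ∎

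For $\phi_*>5$ the lower power exceeds $6/7$, the generic value for real spectrum in $\mathbb R^4$. Both powers tend to $1$ as $a\to\infty$.

**Remark 2.** Three comments delimit these results.

a) Boundedness of $\omega$ matters in Section 4. Whenever (1) is final state observable, (2) and Lemma 1(i) give $\mathfrak m\le C\Phi_0$, with no iterated logarithm. In particular, Theorem 3 shows that no bounded set gives final state observability, for any $B$.

b) We have not determined the exact power for a generic non-real spectrum, or for general non-diagonalizable drifts. For the Jordan block with $b=2$ and $\nu=1$ considered in [1], Theorems 1 and 3 only place it in $[1/2,1]$.

c) A constant positive definite diffusion matrix $D$ reduces to (1) by a linear change of variables. The hypotheses are then read on $D^{-1/2}BD^{1/2}$.

## 6. Conclusion

For the Ornstein–Uhlenbeck equation, logarithmic stability requires no observability, and the analyticity angle does not enter its exponent. When $N\ge2$ and the observation set is bounded, the rate is $|\log\delta|^{-\epsilon}$ up to a power of $\log|\log\delta|$ which cannot be removed. We have identified this power for diagonalizable resonant drifts, for symmetric drifts satisfying (D), and for almost every drift with real spectrum. It remains open whether $\sigma_N$ is optimal for almost every drift with non-real spectrum.
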